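\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Proof That Any-Start-Time Plans Have Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

{\bf Background:}
In safe interval path planning (SIPP), actions have constant durations, states and actions are available during known intervals, and the agent may wait wherever it is safe. Thomas et al.\ showed that the optimal plans for all start times fit in a compound arrival time function (cATF) with linearly many breakpoints. Their proof follows earlier work on time-dependent shortest paths, sorting the breakpoints into types and bounding each type.

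{\bf Objectives:}
We seek a simpler, self-contained proof of this theorem that accounts for changes of plan as well as changes of slope.

{\bf Methods:}
We assign each start time an integer rank that never decreases. A direct comparison of two start times of equal rank shows that any plan optimal at the later one is also optimal at the earlier one.

{\bf Results:}
A finite SIPP problem with $m \geq 1$ edges, whose start is not a goal, has a cATF with at most $3m-1$ segments of finite arrival time, and so at most $3m$ breakpoints. The segment bound is attained for every $m$ when several goal states are allowed.

{\bf Conclusions:}
The linear bound follows from the effect of shifting a start time. No analysis of individual breakpoints is needed.
\end{abstract}

\section{Introduction}

An agent that must work around gates, timetables, or moving obstacles may need a different route for each time at which it might set out. It could prepare a table that lists a best route for each range of start times. Whether that is sensible depends on the length of the table, since there can be exponentially many routes to choose from.

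Thomas et al.~\cite{thomas2026} study this question for safe interval path planning (SIPP)~\cite{phillips2011}, under the name \textit{any-start-time planning}. They call the table a compound arrival time function (cATF). Their main size theorem~\cite[Theorem~30]{thomas2026} says that its number of breakpoints, the times at which the slope or the plan changes, is linear in the number of edges. As they point out, linear bounds for arrival time functions of this kind are due to Dehne, Omran, and Sack~\cite{dehne2012} and to Foschini, Hershberger, and Suri~\cite{foschini2014}. The established argument separates the breakpoints inherited from edges from those created where plans cross. It charges the former to edges and uses the possible slopes to control the latter.

This paper gives a shorter proof. We define a non-decreasing integer function of the start time, called its \textit{rank}, and show that one plan serves all start times of a given rank. For a finite problem with $m$ edges whose start is not a goal, the rank lies between $1$ and $3m-1$, and this is the bound on the table. Jumps, ties, and simultaneous events need no separate treatment.

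\subsection{Running Example: A Courier and Two Gates}\label{sec:example}

A courier can finish a delivery at either of two doors. The road to the first has a gate that opens for good at time $1$, and takes $3$ time units. The road to the second has a gate that is open only during $[5,6)$, and takes $1$ unit. Both gates are at the courier's starting point. Table~\ref{tbl:example} gives the best choice for each start time.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
Start time $t$ & $[0,1]$ & $(1,3)$ & $[3,5]$ & $(5,6)$ & $[6,\infty)$ \\ \hline
Optimal road & first & first & second & second & first \\
Arrival time & $4$ & $t+3$ & $6$ & $t+1$ & $t+3$ \\
Rank & $1$ & $2$ & $3$ & $4$ & $5$
\end{tabular}
\caption{The courier example, with $m=2$.}\label{tbl:example}
\end{table}

A courier who passes a gate just as it opens arrives at time $4$ or $6$, depending on the gate. As $t$ grows, the arrival time equals $4$, exceeds $4$, equals $6$, and exceeds $6$, and then the second gate is lost. None of these five steps can be undone. The rank counts how many have been taken.

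Section~\ref{sec:background} fixes the model. Section~\ref{sec:proof} gives the proof and a matching example, and Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Background}\label{sec:background}

We use the model of Thomas et al.~\cite{thomas2026} and most of their notation. Everything in this section is standard.

\subsection{Safe Interval Path Planning}

A problem consists of a finite directed graph $(S,E)$, possibly with parallel edges, a start state $s$, and a set $D$ of goal states. We write $m=|E|$.\footnote{For an infinite state space, Thomas et al.\ measure size by the part of the graph that their searches explore. Our theorem then applies to that finite subgraph.} Each state $u$ has a safe interval $i(u)=[u_b,u_e)$, within which the agent may wait there. An edge $e$ from $u$ to $v$ has a constant duration $\Delta(e)\geq 0$ and its own right-open safe interval $i(e)$ of departure times. The edge can therefore be entered exactly at the times
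\[
 [\alpha(e),\beta(e)) = \{x \in i(e)\cap i(u) : x+\Delta(e)\in i(v)\}.
\]
Edges for which this set is empty are discarded, and $\beta(e)=\infty$ is allowed. The task is to find, for each start time $t\in i(s)$, a plan that reaches $D$ as early as possible. If $s\in D$, the empty plan is always optimal, so we assume $s\notin D$.

\subsection{Arrival Time Functions}

An agent that is safely at the source of $e$ at time $x$ can complete $e$ at the earliest at
\begin{equation}\label{eqn:edge}
 A[e](x)=
 \begin{cases}
  \max(x,\alpha(e))+\Delta(e) & x<\beta(e),\\
  \infty & \text{otherwise.}
 \end{cases}
\end{equation}
If this is finite, the agent is then safely at the destination of $e$. Thus the safe intervals of states need no further attention.

A \textbf{plan} $p$ is a walk in the graph. Its arrival time function $A[p]$ is the composition of those of its edges, and $\Delta(p)$ is the sum of their durations. The plan \textbf{waits for} its edge $e$ if it comes to that edge before time $\alpha(e)$. By Equation~\ref{eqn:edge}, $A[p]$ is non-decreasing and right-continuous, and
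\begin{equation}\label{eqn:duration}
 A[p](t)\geq t+\Delta(p),
\end{equation}
with equality if $A[p](t)$ is finite and $p$ never waits when started at $t$.

Let $A[u,v](t)$ be the least value of $A[p](t)$ over plans from $u$ to $v$, or $\infty$ if there is no such plan. Define $A[u,D](t)$ likewise. Removing a loop never delays arrival, so it suffices to minimize over the finitely many simple plans. Hence these functions are also non-decreasing and right-continuous. We abbreviate
\[
 F(t)=A[s,D](t), \qquad T=\{t\in i(s): F(t)<\infty\}.
\]
The set $T$ is empty or an interval of the form $[s_b,b)$. A plan $p$ from $s$ to $D$ is \textbf{optimal} at $t\in T$ if $A[p](t)=F(t)$.

\begin{definition}
A \textbf{segment} is an interval $[a,b)\subseteq T$ on which $F$ is affine with slope $0$ or $1$, together with one plan that is optimal throughout it. A \textbf{cATF} is a partition of $T$ into segments. Its \textbf{breakpoints} are the endpoints of those segments.
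\end{definition}

As in~\cite{thomas2026}, the size of a cATF is its number of breakpoints, and start times outside $T$ are assigned arrival time $\infty$.

\section{On the Size of Any-Start-Time Plans}\label{sec:proof}

We first define the rank. We then compare start times of equal rank, once in each direction, and finally count the ranks.

\subsection{Ranking the Start Times}

\begin{definition}
Let $e$ be an edge from $u$ to $v$. It is \textbf{lost} at start time $t$ if $A[s,u](t)\geq\beta(e)$, and $L(t)$ is the set of edges lost at $t$. The \textbf{level} of $e$ is
\[
 c(e)=A[v,D]\bigl(\alpha(e)+\Delta(e)\bigr),
\]
the earliest arrival at a goal for an agent that enters $e$ as it opens. The \textbf{rank} of $t\in T$ is
\begin{equation}\label{eqn:rank}
 r(t)=|L(t)|+|\{e: c(e)\leq F(t)\}|+|\{e: c(e)<F(t)\}|.
\end{equation}
\end{definition}

Levels do not depend on $t$, so each of the three sets in Equation~\ref{eqn:rank} can only grow with $t$. The start times of a given rank therefore form an interval, on which all three sets are constant.

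\begin{observation}\label{obs:level}
If a plan $p$ from $s$ to $D$ contains $e$, then $c(e)\leq A[p](t)$. If, when started at $t$, it also waits for $e$, then $F(t)\leq c(e)$.
\end{observation}
\begin{proof}
No plan completes $e$ before $\alpha(e)+\Delta(e)$, which gives the first claim. A plan that waits for $e$ completes it at exactly that time. Continuing optimally from there reaches $D$ at time $c(e)$, which gives the second.
\end{proof}

\subsection{Comparing Two Start Times}

Unless it loses an edge, a late start costs no more than the delay itself.

\begin{lemma}\label{lmm:delay}
Let $t$ and $t'=t+h$ be in $T$, with $h>0$. If $L(t)=L(t')$, then $F(t')\leq F(t)+h$.
\end{lemma}
\begin{proof}
Follow a plan that is optimal at $t$. We show by induction along it that, if it reaches a state $u$ at time $x$, then $A[s,u](t')\leq x+h$. This holds at the start. Suppose it holds at $u$, let $y=A[s,u](t')$, and let the next edge $e$ lead to $v$. Since $A[s,u](t)\leq x<\beta(e)$, the edge is not lost at $t$. So it is not lost at $t'$, which means that $y<\beta(e)$. Therefore
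\[
 A[s,v](t')\leq \max(y,\alpha(e))+\Delta(e)\leq\max(x,\alpha(e))+\Delta(e)+h=A[e](x)+h.
\]
At the last state of the plan, the claim gives $F(t')\leq F(t)+h$.
\end{proof}

In the other direction, an optimal plan can be reused at earlier times of the same rank.

\begin{lemma}\label{lmm:reuse}
Let $J$ be the set of start times of one rank. Then $F$ is affine on $J$ with slope $0$ or $1$, and a plan that is optimal at $t'\in J$ is optimal at every earlier $t\in J$.
\end{lemma}
\begin{proof}
Take any $t<t'$ in $J$, let $h=t'-t$, and let $p$ be optimal at $t'$. Then
\begin{equation}\label{eqn:sandwich}
 F(t)\leq A[p](t)\leq A[p](t')=F(t').
\end{equation}
The last two sets in Equation~\ref{eqn:rank} are constant on $J$. So each level is less than $F$ throughout $J$, equal to $F$ throughout $J$, or greater than $F$ throughout $J$.

If some level equals $F$ throughout $J$, then $F$ is constant on $J$, and Equation~\ref{eqn:sandwich} shows that $p$ is optimal at $t$.

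Otherwise, no level lies in $[F(t),F(t')]$. Then $p$ never waits when started at $t$, because waiting for $e$ would give $F(t)\leq c(e)\leq A[p](t)\leq F(t')$ by Observation~\ref{obs:level}. Applying Equation~\ref{eqn:duration} at $t$ and at $t'$, and then Lemma~\ref{lmm:delay}, we get
\[
 F(t)\leq A[p](t)=t+\Delta(p)\leq A[p](t')-h=F(t')-h\leq F(t).
\]
All these terms are equal. So $p$ is optimal at $t$, and $F$ has slope $1$ on $J$.
\end{proof}

\subsection{Counting the Segments}

\begin{theorem}\label{thm:main}
Every finite SIPP problem with $m\geq 1$ edges and $s\notin D$ has a cATF with at most $3m-1$ segments, and hence at most $3m$ breakpoints.
\end{theorem}
\begin{proof}
For $t\in T$, take any edge $e$ of a plan that is optimal at $t$. It is not lost at $t$, and $c(e)\leq F(t)$ by Observation~\ref{obs:level}. Thus $1\leq r(t)\leq 3m-1$, and the ranks divide $T$ into at most $3m-1$ intervals.

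Let $J$ be one of them. Each $t\in J$ has a finite, nonempty set of optimal simple plans, and these sets are nested by Lemma~\ref{lmm:reuse}. A plan from the smallest set is therefore optimal throughout $J$. By the same lemma, $F$ is affine on $J$ with slope $0$ or $1$.

It remains to make the intervals right-open. If $J$ has endpoints $a<b$, then its plan and its affine formula extend to $a$ by right-continuity, so we replace $J$ by $[a,b)$. We discard intervals that are single points. Because $T$ is right-open, the resulting segments partition it.
\end{proof}

When plans tie, a cATF can be made arbitrarily large by switching between them needlessly. Theorem~\ref{thm:main} also bounds every cATF in which no two adjacent segments can be replaced by one. Each of the theorem's segments contains at most one whole segment of such a cATF, and each of the at most $3m-2$ boundaries between them is interior to at most one more. This gives at most $6m-3$ segments.

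\subsection{Attaining the Bound}

Adding more gates to the courier example shows that the constant cannot be improved.

\begin{theorem}\label{thm:tight}
For each $m\geq1$, there is a SIPP problem with $m$ edges and $m$ goal states for which every cATF has at least $3m-1$ segments.
\end{theorem}
\begin{proof}
Let all states be safe on $[0,\infty)$, and let $e_0,\ldots,e_{m-1}$ lead from $s$ to distinct goals. Edge $e_0$ has safe interval $[1,\infty)$ and duration $3$. For $1\leq j<m$, edge $e_j$ has safe interval $[5j,5j+1)$ and duration $1$. Then $F(t)=4$ on $[0,1)$ and $F(t)=t+3$ on $[1,3)$. For $1\leq j<m$,
\[
 F(t)=
 \begin{cases}
  5j+1 & 5j-2\leq t<5j,\\
  t+1 & 5j\leq t<5j+1,\\
  t+3 & 5j+1\leq t<5j+3.
 \end{cases}
\]
The last piece continues forever. Adjacent pieces lie on different lines, so $F$ has $2+3(m-1)$ maximal affine pieces, and each needs its own segment.
\end{proof}

If parallel edges may have different durations, the goals in this example can be merged into one.

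\section{Discussion}\label{sec:discussion}

\subsection{Comparison With Counting Breakpoints}

The proof of Thomas et al.~\cite[Section~6.1]{thomas2026} distinguishes minimization breakpoints from three kinds of primitive image, which are breakpoints inherited from edges. It lists twelve local configurations and then proceeds through seven lemmas, a corollary, and an intermediate theorem. We keep two of its elementary facts, monotonicity and loop removal. Observation~\ref{obs:level} and Lemmas~\ref{lmm:delay} and~\ref{lmm:reuse} replace the rest.

The underlying argument of Foschini et al.~\cite{foschini2014} is more compact. In outline, each edge breakpoint has at most one image, the arrival time function is concave between images, and a concave function with few possible slopes has few pieces. To obtain Theorem~\ref{thm:main} that way, one must also say what an image is where the function is flat or jumps, and show that tied plans do not force extra switches inside an affine piece. The rank argument needs neither images nor concavity. Lemma~\ref{lmm:reuse} applies to every optimal plan, so it settles the slope and the choice of plan together, with no rule for breaking ties.

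Avoiding the case analysis also avoids a small gap in it. Lemma~29 of~\cite{thomas2026} asserts that a pure minimization breakpoint is always followed by an $\alpha$ image. Take always-safe states and a direct edge to the goal with interval $[0,\infty)$ and duration $10$. Add a two-edge route with unit durations and intervals $[0,4)$ and $[11,12)$. Then $F(t)=12$ on $[2,4)$, and $F(t)=t+10$ at all other start times. The crossing at $2$ is followed by a breakpoint at $4$ that comes only from a deadline. The omitted case does not threaten the linear bound, and in our proof it is an ordinary increase of $|L(t)|$.

\subsection{Related Work}

The linear bound itself is not new. Dehne et al.~\cite{dehne2012} obtained it for networks whose edges have availability intervals with constant travel times. Foschini et al.~\cite{foschini2014} obtained it for restricted slopes, and showed that general piecewise linear edge functions can produce $n^{\Theta(\log n)}$ breakpoints on $n$ vertices. In work on temporal graphs, $F$ is called the profile, and Brunelli, Crescenzi, and Viennot~\cite{brunelli2021} summarize the bounds on its size in several models. The formulation for SIPP is due to Thomas et al.~\cite{thomas2023,thomas2026}.

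Several of our ingredients come from this literature. Arrival time functions are used by Orda and Rom~\cite{orda1990}. The reason that the rank is monotone, namely that earliest arrival times pass each threshold only once, also underlies the count of primitive images in~\cite{foschini2014}. Searching forward from an edge breakpoint, which is what defines $c(e)$, is part of the algorithms of~\cite{dehne2012,foschini2014}. Thomas et al.\ use the fact that the opening of an edge determines the arrival time when they count $\alpha$ images. Our contribution is the rank, the reuse of plans within a rank, and the exact count that follows. We do not know of an earlier statement of the bound $3m-1$.

\section{Conclusion}

As the start time advances, three irreversible things can happen to an edge: the arrival time reaches its level, the arrival time passes its level, and the edge is lost. While none of these happens to any edge, a single plan remains optimal. This is why a finite SIPP problem needs fewer than three segments per edge to describe its optimal plans for all start times.

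\end{document}
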